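\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Z\lowercase{e}NN series to identify non-Gaussian linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the law of a linear process driven by iid non-Gaussian noise determines its filter, up to a delay and a scalar. Nothing is assumed beyond the convergence of the defining series. Earlier results needed moments, conditions on the transfer function, or regularly varying tails. The problem amounts to an identity between two infinite sums of ridge functions with unknown continuous profiles. We regularize this identity with a random series that resembles the Zeta Neural Networks (ZeNNs) of Carvalho, Costa, Mour\~ao and Oliveira:
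i) its units carry decaying deterministic weights;
ii) each unit acts at its own scale;
iii) the units are nearly orthogonal.
The same method characterizes the time-reversible linear processes, identifies the filters in a mixture of finitely many non-Gaussian sources observed in unknown Gaussian noise, and describes all full-rank representations of a vector linear process. None of these results requires a moment.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A linear process is the output of a time-invariant filter driven by iid noise. It is the basic model of time series analysis, and blind deconvolution asks to recover the filter from the output alone.

For Gaussian noise this is impossible. The law of the output retains the modulus of the transfer function and loses its phase, so that one cannot even tell a causal filter from its time reversal. For every other noise one expects the filter to be determined. This has been proved under several sets of extra hypotheses but, as far as we know, the general statement has remained open.

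The goal of this paper is to prove it, together with its vector versions. The tool resembles a construction from the theory of wide neural networks.

\subsection{The identification problem for linear processes}

Time runs over $\Lambda=\Z^\nu$. The case $\nu=1$ is that of time series, and random fields need no extra work. A \emph{noise} is a random vector $\xi$ in $\R^m$ that is not concentrated on an affine hyperplane, and $(\xi_k)_{k\in\Lambda}$ are iid copies of it. A \emph{filter} is a family $A=(A_k)_{k\in\Lambda}$ of real $d\times m$ matrices. It is \emph{admissible} for $\xi$ if, for some constants $c_N$, the limits
\begin{equation}\label{eq:process}
(A*\xi)_n=\lim_{N\to\infty}\Big(\sum_{|k|\le N}A_k\,\xi_{n-k}-c_N\Big),\qquad n\in\Lambda,
\end{equation}
exist almost surely. The usual definition has $c_N=0$, and allowing a centering only enlarges the class. The notation $A*\xi$ always presupposes admissibility. Admissible filters are square summable (Appendix~\ref{app:smoothing}), so the transfer function $\hat A(\omega)=\sum_kA_ke^{-\ii k\cdot\omega}$ is defined almost everywhere.

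We write $X\approx Y$ if the processes $X$ and $Y$ have the same law after a deterministic sequence is added to one of them. Filters with one column are denoted by lower case letters. Two of them are \emph{equivalent} if $b_k=c\,a_{k+l}$ for all $k$, with fixed $c\neq0$ and $l\in\Lambda$. In that case $b*\eta\approx a*(c\eta)$. The problem is whether, for non-Gaussian noise, this is the only ambiguity in the filter. There are three obstacles.

\emph{The moments that exist may not see the phase.} Take $\nu=d=1$ and an integer $r\ge2$. Let $\hat a$ be smooth and supported in $[-\pi/r,\pi/r]$, and put $\hat b(\omega)=e^{\ii\omega/2}\hat a(\omega)$. These filters are not equivalent. Yet if at most $r$ frequencies from the support add up to $0$ modulo $2\pi$, they add up to $0$. Hence $a*\xi$ and $b*\xi$ have the same joint cumulants up to order $r$, and $\xi$ need not have any further moment.

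\emph{The filter may not be invertible.} The Darmois--Skitovich theorem concerns independent linear forms. To use it, one must write one noise sequence as a linear function of the other. This need not be possible when $\hat a$ vanishes on a set of positive measure. For heavy-tailed noise, even the condition $\hat a\ne0$ a.e.\ does not provide a convergent inverse filter.

\emph{Classical elimination removes one term at a time.} Let $\psi$ and $\phi$ be the logarithms of the characteristic functions of $\xi$ and $\eta$. Up to centering, $a*\xi\approx b*\eta$ gives
\begin{equation}\label{eq:ridge}
\sum_{k\in\Lambda}\psi\big(\langle t,a_{\cdot-k}\rangle\big)=\sum_{k\in\Lambda}\phi\big(\langle t,b_{\cdot-k}\rangle\big)
\end{equation}
for small finitely supported $t$. This is an equality between two infinitely wide shallow networks. Their activations are unknown, merely continuous, and defined only near the origin. For finite sums one takes one finite difference for each unwanted term. Here that procedure does not end.

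\subsection{The introduction of ZeNN series}

Carvalho, Costa, Mour\~ao and Oliveira~\cite{ZeNN} start from the fact that a normalized sum of $N$ identical random neurons has no pointwise limit and becomes Gaussian in law. They replace it by $\sum_jj^{-\alpha}p_{\theta_j}(jx)$, where $p_\theta$ is a perceptron and the $\theta_j$ are iid. The decaying weights make the series converge pointwise, so each neuron is still present in the limit. The factor $j$ gives each neuron its own scale, and the activation is preferably chosen to make the neurons nearly orthogonal.

We use a similar series as a random perturbation of the variable $t$ in~\eqref{eq:ridge}, with one unit for each term that has to be smoothed.

\begin{definition}\label{def:zenn}
Let $\Ec$ be a finite dimensional subspace of a Hilbert space $H$. Let $L_j:H\to\R^{m_j}$ and $S_j:\R^{m_j}\to H$, $j\ge1$, be bounded linear maps. Put $w_j=\|L_j|_{\Ec}\|$ and assume that
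\begin{equation}\label{eq:principles}
\sum_jw_j^2<\infty,\qquad L_jS_j=I,\qquad \Big\|\sum_jS_ju_j\Big\|^2\le C\sum_j|u_j|^2
\end{equation}
for all finitely supported $(u_j)$. Given bounded iid parameters $\theta_j\in\Ec$, the associated \emph{ZeNN series} is
\[
T=\sum_{j\ge1}S_jL_j\theta_j .
\]
\end{definition}

\begin{remark}
\begin{itemize}
\item[]
\item The $j$-th unit has size $O(w_j)$, so $w_j$ takes the place of $j^{-\alpha}$. In our application the weights are dictated by the filters.
\item Near orthogonality makes square summability sufficient: $T$ converges for every value of the parameters and is bounded. This matters because~\eqref{eq:ridge} is only local. A Gaussian perturbation would leave its domain.
\item We have $L_j(t+T)=L_j(t+\theta_j)+(\text{a term independent of }\theta_j)$. Thus the $j$-th unit moves the $j$-th ridge function at exactly the scale on which that function sees $\Ec$. After averaging, infinitely many terms become convolutions with one and the same kernel.
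\end{itemize}
\end{remark}

\subsection{Contributions}

In Section~\ref{sec:main} we state that a non-Gaussian linear process \emph{determines its filter} (Theorem~\ref{thm:scalar}), and we deduce which linear processes are \emph{time-reversible} (Theorem~\ref{thm:rev}). The law of the noise is determined as well when $\hat a\ne0$ a.e., but not in general (Proposition~\ref{prop:example}). Section~\ref{sec:vector} treats vector processes. It covers \emph{any finite number of independent sources}, with no rank condition (Theorem~\ref{thm:sources}), and noise with \emph{dependent components}, for filters of full rank (Theorem~\ref{thm:blocks}).

\subsection{Related results}

Weiss~\cite{Weiss} showed that time-reversible ARMA processes are Gaussian, apart from symmetric and skew-symmetric moving averages. Breidt and Davis~\cite{BD} extended this to wider classes of filters and related it to identifiability. Lii and Rosenblatt~\cite{LR} recovered the phase from a non-zero higher cumulant. Findley~\cite{Findley} proved uniqueness of the representation when all moments are finite, and Hallin, Lef\`evre and Puri~\cite{HLP} drew the consequences for reversibility.

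The two results closest to ours are the following. Cheng~\cite{Cheng92,Cheng99} proved uniqueness and the reversibility criterion for noise of finite variance and a transfer function that is non-zero a.e. Gouri\'eroux and Zako\"ian~\cite{GZ} proved uniqueness in the domain of attraction of a stable law of index less than $2$. Theorem~\ref{thm:scalar} removes the conditions on moments, on tails and on the transfer function.

For vector processes, Chan, Ho and Tong~\cite{CHT} assume finite variance, a non-singular transfer matrix, and further conditions on the cumulants or the components of the noise. Results of this kind underlie the identification of structural VARMA models~\cite{GMR}. For mixtures without a time variable, the model for Theorem~\ref{thm:sources} is the theorem of Kagan, Linnik and Rao~\cite[Ch.~10]{KLR}; see~\cite{Forre} for a recent account. The corresponding model for Theorem~\ref{thm:blocks} is the uniqueness of independent subspaces~\cite{GT}. The independence of two infinite linear forms is a different question, studied in~\cite{Zinger,Ibragimov,Feldman}.

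Several ingredients of our proofs are classical. Removing finitely many ridge functions by differentiation goes back to Darmois and Skitovich; see~\cite{KLR,BP}. Gaining regularity by integrating a functional equation is a standard device~\cite{Jarai}. Letting the largest coefficient dominate at high order is Marcinkiewicz's idea~\cite{Marc}. Hessians of logarithms of characteristic functions are used for source separation in~\cite{Theis,GT}. Our series resembles that of~\cite{ZeNN}. The new step is Proposition~\ref{prop:smoothing}, which reduces an infinite identity to a finite one modulo smooth functions.

\section{Main theoretical results: Gaussian versus non-Gaussian noise}\label{sec:main}

In this section $d=m=1$. All proofs are in the appendices.

\begin{theorem}[Non-Gaussian linear processes determine their filters]\label{thm:scalar}
Let $a,b$ be non-zero filters and $\xi,\eta$ real noises, with $\xi$ non-Gaussian. If $a*\xi\approx b*\eta$, then there are $c\neq0$ and $l\in\Lambda$ such that
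\[
b_k=c\,a_{k+l}\qquad\text{for all }k\in\Lambda .
\]
If moreover $\hat a\neq0$ a.e., then $\xi$ and $c\eta$ have the same law up to a translation.
\end{theorem}

\begin{remark}[Comparison with Gaussian noise]
If $\xi$ and $\eta$ are standard Gaussian, then $a*\xi\approx b*\eta$ exactly when $|\hat a|=|\hat b|$ a.e. So for every non-zero filter the conclusion fails for Gaussian noise, and it holds for every other noise for which the process exists.
\end{remark}

A process is \emph{reversible} if $(X_{-n})_n$ and $(X_n)_n$ have the same law.

\begin{theorem}[Reversibility forces Gaussianity or symmetry]\label{thm:rev}
Let $X=a*\xi$ with $a\ne0$. Then $X$ is reversible if and only if one of the following holds:
\begin{itemize}
\item[i)] $\xi$ is Gaussian;
\item[ii)] $a_{-k}=a_{k+l}$ for some $l$ and all $k$;
\item[iii)] $a_{-k}=-a_{k+l}$ for some $l$ and all $k$, and $-X\approx X$.
\end{itemize}
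If $\hat a\ne0$ a.e., then $-X\approx X$ if and only if $\xi$ is symmetric about some point.
\end{theorem}

In both theorems the condition on $\hat a$ is used only for the law of the noise. There it cannot be dropped.

\begin{proposition}[A band-pass filter can hide the noise]\label{prop:example}
Let $\nu=1$. There are a rapidly decreasing filter $a\ne0$ with $a_{-k}=-a_k$, and noises $\xi,\eta$ with exponentially decaying densities, such that $\eta$ is symmetric, $\xi$ has a non-zero third cumulant, and $a*\xi\approx a*\eta$. In particular $a*\xi$ is reversible, although $\xi$ is not symmetric about any point.
\end{proposition}

\section{Vector processes}\label{sec:vector}

\subsection{Independent sources}

In a convolutive mixture, several real sources pass through their own $\R^d$-valued filters and only the sum is observed. The number of sources is unknown and may exceed $d$. Sources with equivalent filters can be merged into one, so we assume that this has been done.

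\begin{theorem}[Mixtures determine their filters]\label{thm:sources}
Suppose that
\[
\sum_{i=1}^pa^i*\xi^i+Z\;\approx\;\sum_{j=1}^qb^j*\eta^j+Z',
\]
where $p,q\geq0$ and the summands on each side are independent. Assume that the $\xi^i,\eta^j$ are real non-Gaussian noises and that $Z,Z'$ are arbitrary Gaussian processes, possibly zero. Assume also that the $a^i$ are non-zero and pairwise inequivalent, and likewise the $b^j$.

Then $p=q$ and, after renumbering, $b^i_k=c_i\,a^i_{k+l_i}$ with $c_i\ne0$ and $l_i\in\Lambda$. Furthermore, near the origin, the quotient of the characteristic functions of $\xi^i$ and $c_i\eta^i$ is the exponential of a polynomial.
\end{theorem}

The polynomial cannot be omitted, since Gaussian parts can be moved between the sources and $Z$. In the example behind Proposition~\ref{prop:example} it has degree three.

\subsection{Dependent components}

Now let the noise be an arbitrary random vector. Two new ambiguities appear: independent blocks of the noise can be delayed separately, and a Gaussian block can be passed through an all-pass filter. We say that $A$ has \emph{full rank} if $\hat A(\omega)$ is injective for a.e.\ $\omega$. For such filters there are no other ambiguities.

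\begin{theorem}[Full-rank representations differ by block delays]\label{thm:blocks}
Let $\xi,\eta$ be noises in $\R^m,\R^{m'}$, and let $A,B$ be admissible filters of full rank. Then $A*\xi\approx B*\eta$ if and only if $m=m'$ and there exist
\begin{itemize}
\item a random vector $\zeta=(\zeta^0,\zeta^1,\dots,\zeta^p)$ in $\R^m$ with independent blocks, where $p\ge0$ and $\zeta^0$ is standard Gaussian, possibly of dimension zero;
\item invertible matrices $M,M'$, delays $k_1,\dots,k_p\in\Lambda$, and a measurable function $\Theta(\omega)$ whose values are unitary matrices,
\end{itemize}
such that $\xi$ and $\eta$ have, up to translations, the laws of $M\zeta$ and $M'\zeta$, and
\begin{equation}\label{eq:blocks}
\hat B(\omega)M'=\hat A(\omega)M\,\diag\big(\Theta(\omega),\,e^{\ii k_1\cdot\omega}I,\dots,e^{\ii k_p\cdot\omega}I\big)\qquad\text{a.e.}
\end{equation}
\end{theorem}

For instance, suppose that $\xi$ is non-Gaussian and that no linear change of coordinates splits it into two independent blocks. Then $B_k=A_{k+l}C$ for one delay $l$ and one invertible matrix $C$. Taking instead $B_k=A_{-k}$ and $\eta=\xi$ in the theorem gives a necessary and sufficient condition for a full-rank vector linear process to be reversible.

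\subsection{Remaining issues}

The two theorems do not cover noise with dependent components when the filter is not of full rank. They also do not cover infinitely many sources. We make no claim about these cases.

\appendix

\section{Smoothing by a ZeNN series}\label{app:smoothing}

We use two classical facts.
\begin{itemize}
\item[(F1)] A series $\sum Y_k$ of independent real random variables converges a.s.\ after centering if and only if $\sum\E\min(1,(Y_k-Y_k')^2)<\infty$, where $Y_k'$ is an independent copy of $Y_k$. Changing the order or the centering then changes the sum only by a constant \cite[Ch.~III, \S2]{Doob}.
\item[(F2)] A characteristic function that equals the exponential of a polynomial near the origin is Gaussian \cite{Marc}, \cite[Ch.~7]{Lukacs}.
\end{itemize}
Throughout, smooth means $C^\infty$, and $\Delta_w^2h(x)=h(x+w)-2h(x)+h(x-w)$.

\subsection{The identity in second differences}

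For a noise $\xi$ with characteristic function $f$, put
\[
\Psi_\xi(u)=\E\min\big(1,\langle u,\xi-\xi'\rangle^2\big),
\]
where $\xi'$ is an independent copy of $\xi$. The function $\Psi=\Psi_\xi$ satisfies
\begin{equation}\label{eq:gauge}
\Psi(u+w)\le2\Psi(u)+2\Psi(w),\qquad \Psi(su)\le\max(1,s^2)\Psi(u).
\end{equation}
Since $1-\cos x\le2\min(1,x^2)$ and $1-\frac{\sin x}{x}\ge\frac17\min(1,x^2)$, we also have
\begin{equation}\label{eq:compare}
1-|f(u)|^2\le2\Psi_\xi(u)\le14\int_0^1\big(1-|f(su)|^2\big)\,ds .
\end{equation}
By (F1), $A$ is admissible if and only if $\sum_k\Psi_\xi(A_k^{\top}u)<\infty$ for every $u\in\R^d$. The function $\Psi_\xi$ is continuous and positive on the unit sphere, so $\Psi_\xi(u)\ge c\min(1,|u|^2)$ for some $c>0$. Hence admissible filters are square summable.

Let $H=\ell^2(\Lambda;\R^d)$ and let $H_0$ be the subspace of finitely supported sequences. A square summable filter defines uniformly bounded linear maps
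\[
L_k^A:H\to\R^m,\qquad L_k^At=\sum_nA_{n-k}^{\top}t_n .
\]
For $t\in H_0$ we have $\sum_k|L^A_kt|^2<\infty$. If $A$ is admissible, then also $\sum_k\Psi_\xi(L_k^At)<\infty$ by~\eqref{eq:gauge}, and $\langle t,A*\xi\rangle$ is a centered sum of the series $\sum_k\langle L_k^At,\xi_k\rangle$.

\begin{lemma}\label{lem:second}
Suppose that $|f-1|\le1/4$ on the ball $|x|\le\delta$, and let $\psi_\xi$ be the principal logarithm of $f$ there. If $|x|+|w|\le\delta$, then
\[
|\Delta_w^2\psi_\xi(x)|\le\tfrac52\big(1-|f(w)|^2\big)\le5\Psi_\xi(w).
\]
\end{lemma}

\begin{proof}
By the symmetry between $\xi$ and $\xi'$,
\[
f(x+w)f(x-w)-f(x)^2=\E\Big[e^{\ii\langle x,\xi+\xi'\rangle}\big(\cos\langle w,\xi-\xi'\rangle-1\big)\Big].
\]
The modulus of the right side is at most $1-|f(w)|^2$. Both products on the left lie in the disc $|z-1|\le9/16$, where the logarithm is Lipschitz with constant $16/7<5/2$.
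\end{proof}

\begin{definition}\label{def:system}
Consider finitely many square summable filters $A^i$, where $A^i$ has $m_i$ columns, and continuous complex functions $h_i$ on the balls $|x|\le\delta$ of $\R^{m_i}$. For $v=(i,k)$ write $L_v=L_k^{A^i}$ and $h_v=h_i$. These data form a \emph{balanced system} if the following hold.
\begin{itemize}
\item[(a)] Every $L_v$ is surjective.
\item[(b)] There are functions $\Psi_v=\Psi_i\geq0$ satisfying~\eqref{eq:gauge} such that $|\Delta_w^2h_i(x)|\le\Psi_i(w)$ for $|x|+|w|\le\delta$, and $\sum_v\Psi_v(L_ve)<\infty$ for all $e\in H_0$.
\item[(c)] There are a quadratic form $Q$ on $H_0$ and $\rho>0$ with $\rho\sup_v\|L_v\|\le\delta$ such that
\begin{equation}\label{eq:balance}
\sum_v\big(\Delta^2_{L_ve}h_v\big)(L_vt)=Q(e)\qquad\text{for }t\in H,\ e\in H_0,\ \|t\|+\|e\|\le\rho .
\end{equation}
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:balanced}
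Suppose that $\sum_iA^i*\xi^i+Z\approx\sum_jB^j*\eta^j+Z'$, with finitely many independent summands on each side and $Z,Z'$ Gaussian. Attach $\psi_{\xi^i}$ to $A^i$ and $-\psi_{\eta^j}$ to $B^j$. Then \textup{(b)} and \textup{(c)} hold, with $Q(e)=\Var\langle e,Z\rangle-\Var\langle e,Z'\rangle$.
\end{lemma}

\begin{proof}
Choose $\delta$ so that Lemma~\ref{lem:second} applies to all the noises. This gives (b). Choose $\rho$ as in (c), and first let $t,e\in H_0$.

Put $\Phi(t)=\E e^{\ii\langle t,A^i*\xi^i\rangle}$. Then $|\Phi(t)|^2=\prod_k|f(L_{i,k}t)|^2$, where $f$ is the characteristic function of $\xi^i$. This product is non-zero by~\eqref{eq:compare}. The centerings cancel in the quotient
\[
\frac{\Phi(t+e)\Phi(t-e)}{\Phi(t)^2}=\exp\sum_k\big(\Delta^2_{L_{i,k}e}\psi_{\xi^i}\big)(L_{i,k}t).
\]
The same quotient equals $\exp(-\Var\langle e,Z\rangle)$ for $Z$, and $1$ for a deterministic sequence. Hence the two sides of~\eqref{eq:balance} differ by an element of $2\pi\ii\Z$. Replace $e$ by $se$ with $0\le s\le1$. By (b) and dominated convergence the difference is continuous in $s$. It vanishes at $s=0$, so it vanishes at $s=1$.

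For general $t\in H$, truncate $t$ and use dominated convergence again. The majorant $\Psi_v(L_ve)$ does not depend on $t$.
\end{proof}

\subsection{From infinitely many terms to finitely many}

\begin{proposition}\label{prop:smoothing}
Consider a balanced system and a finite set $\Nc_0$ of indices $v$. There is a finite set $\Nc\supset\Nc_0$ with the following property. For every finite dimensional subspace $\Ec\subset H_0$ there are functions $\bar h_v$, $v\in\Nc$, continuous near the origin and equal to $h_v$ for $v\in\Nc_0$, such that
\[
F(t)=\sum_{v\in\Nc}\bar h_v(L_vt)
\]
is smooth near the origin of $\Ec$.
\end{proposition}

\begin{proof}
\emph{Step 1: a nearly orthogonal system.} Since $H_0$ is dense, each $L_{i,0}$ has a linear right inverse $J_{i,0}:\R^{m_i}\to H_0$. Its translate $J_{i,k}$ is a right inverse of $L_{i,k}$. The supports of these translates have bounded overlap, so
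\[
\Big\|\sum_vJ_vu_v\Big\|^2\le C\sum_v|u_v|^2 .
\]
Let $\Pi$ be the orthogonal projection onto $\bigcap_{v\in\Nc_0}\ker L_v$. The operator $I-\Pi$ has finite rank, and $J_{i,k}u\to0$ weakly as $|k|\to\infty$. Therefore $\|(I-\Pi)J_{i,k}\|\to0$. So there is a finite set $\Nc\supset\Nc_0$ outside of which $\|L_v\Pi J_v-I\|\le1/2$. For $v\notin\Nc$ put
\[
S_v=\Pi J_v(L_v\Pi J_v)^{-1}.
\]
Then $L_vS_v=I$, and $L_{v'}S_v=0$ for $v'\in\Nc_0$. Moreover $\|\sum_{v\notin\Nc}S_vu_v\|^2\le4C\sum|u_v|^2$.

\emph{Step 2: the ZeNN series.} Fix $\Ec\subset H_0$. The weights $w_v=\|L_v|_\Ec\|$ are square summable, because $\sum_v|L_ve|^2<\infty$ for each $e$ in a basis of $\Ec$. Thus~\eqref{eq:principles} holds for the indices outside $\Nc$.

Let $\chi$ be a smooth even probability density on $\Ec$, supported in the ball of radius $\epsilon\le\rho/4$. Let the $\theta_v$ be iid with density $\chi$, and put
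\[
T=\sum_{v\notin\Nc}S_vL_v\theta_v,\qquad T_v=T-S_vL_v\theta_v .
\]
Both $\|T\|^2$ and $\|T_v\|^2$ are at most $4C\epsilon^2\sum w_v^2$. We take $\epsilon$ so small that $\|T\|,\|T_v\|\le\rho/4$.

For every $v$ define
\[
\bar h_v(x)=\E\,h_v(x+L_vT),\qquad F_v(t)=\bar h_v(L_vt)\quad(t\in\Ec,\ \|t\|\le\rho/2).
\]
These functions are continuous. For $v\in\Nc_0$ we have $L_vT=0$, so $\bar h_v=h_v$. For $v\notin\Nc$ we have $L_vT=L_v\theta_v+L_vT_v$, and $T_v$ is independent of $\theta_v$. Hence, with $\star$ denoting convolution on $\Ec$,
\begin{equation}\label{eq:conv}
F_v=G_v\star\chi,\qquad\text{where }G_v(t)=\E\,h_v\big(L_v(t+T_v)\big)\text{ for }\|t\|\le3\rho/4 .
\end{equation}

\emph{Step 3: averaging the identity.} Let $t,e\in\Ec$ with $\|t\|<\rho/4$ and $\|e\|\le\epsilon$. Apply~\eqref{eq:balance} at the point $t+T$ and take expectations. By (b) this can be done term by term. Using~\eqref{eq:conv} we get
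\begin{equation}\label{eq:averaged}
\Delta_e^2F(t)+\sum_{v\notin\Nc}\big((\Delta_e^2G_v)\star\chi\big)(t)=Q(e).
\end{equation}
Let $e_1,\dots,e_n$ be a basis of $\Ec$. By (b) and~\eqref{eq:gauge},
\[
|\Delta_e^2G_v(t)|\le\Psi_v(L_ve)\le C'\sum_{j=1}^n\Psi_v(L_ve_j)\qquad(\|t\|\le\rho/2,\ \|e\|\le\epsilon),
\]
and the right side is summable in $v$. So
\[
K(t)=\int_\Ec\sum_{v\notin\Nc}\Delta_e^2G_v(t)\,\chi(e)\,de
\]
is continuous for $\|t\|\le\rho/2$. Integrating~\eqref{eq:averaged} against $\chi(e)\,de$ gives
\[
2F=2F\star\chi+K\star\chi-\int_\Ec Q\chi\qquad\text{on }\|t\|<\rho/4 .
\]
The right side is smooth.
\end{proof}

We shall always choose $\Ec$ so that the map $(L_v)_{v\in\Nc}$ has the same image on $\Ec$ as on $H$. This is possible because the image is finite dimensional and $H_0$ is dense. The remaining finite sum is handled by the classical argument.

\begin{lemma}\label{lem:eliminate}
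Let $N_0,\dots,N_n$ be bounded linear maps from $H$ to Euclidean spaces, with $N_0$ surjective. Let $\Ec$ be a finite dimensional subspace on which $(N_0,\dots,N_n)$ has the same image as on $H$. Suppose that the $g_j$ are continuous and that $\sum_jg_j(N_jt)$ is smooth near the origin of $\Ec$. If
\[
u_j\perp\{z:\ N_0^*z\in\ran N_j^*\},\qquad j=1,\dots,n,
\]
then the distribution $\partial_{u_1}\cdots\partial_{u_n}g_0$ is smooth near the origin. In particular, if $\ran N_0^*\cap\ran N_j^*=0$ for all $j\ge1$, then $g_0$ is smooth near the origin.
\end{lemma}

\begin{proof}
The displayed set is the orthogonal complement of $N_0(\ker N_j)$. So there is $e_j\in\Ec$ with $N_je_j=0$ and $N_0e_j=u_j$. The operator $\partial_{e_1}\cdots\partial_{e_n}$ annihilates $g_j\circ N_j$ for $j\ge1$. Hence $(\partial_{u_1}\cdots\partial_{u_n}g_0)\circ N_0$ is smooth. Integrating along the kernel of $N_0|_\Ec$ against a test function gives the first claim. The second follows because a distribution whose derivatives of order $n$ are all smooth is itself smooth.
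\end{proof}

\section{Proof of Theorem~\ref{thm:sources}}\label{app:sources}

We first restate the problem in terms of balanced systems.

\begin{proposition}\label{prop:poly}
Consider a balanced system whose filters $a^i$ have one column and unit norm, and are pairwise inequivalent. Then every $h_i$ is a polynomial near the origin.
\end{proposition}

\begin{proof}
Here $L_vt=\langle t,a_v\rangle$ with $a_{i,k}=a^i_{\cdot-k}$. No two of the unit vectors $a_v$ are proportional. For different $i$ this is the hypothesis. For the same $i$, proportionality would make $|a^i_k|$ periodic in some direction, which is impossible for a non-zero square summable sequence. By Proposition~\ref{prop:smoothing} with $\Nc_0=\{(i,0)\}$ and Lemma~\ref{lem:eliminate}, each $h_i$ is smooth near the origin.

The numbers $|\langle a^i,a_v\rangle|$, $v\ne(i,0)$, are less than $1$ and tend to zero, so their supremum is less than $1$. Truncating $a^i$ and rescaling, we find $\gamma<1$ and vectors $e_i\in H_0$ such that $c_{i,v}=L_ve_i$ satisfies
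\[
c_{i,(i,0)}=1,\qquad |c_{i,v}|\le\gamma\ \text{ for }v\ne(i,0),\qquad C:=\max_i\sum_vc_{i,v}^2<\infty .
\]
Fix $s_0>0$ such that, for all $i$, $h_i$ is smooth on a neighborhood of $[-3s_0,3s_0]$ and $3s_0\|e_i\|\le\rho$. In~\eqref{eq:balance} take $t=se_i$ and $e=\tau e_i$, divide by $\tau^2$ and let $\tau\to0$. Dominated convergence gives
\[
\sum_vc_{i,v}^2\,h_v''(c_{i,v}s)=Q(e_i),\qquad|s|\le2s_0 .
\]
Only finitely many distinct functions occur, so the series can be differentiated term by term. For $r\ge3$ we obtain
\[
h_i^{(r)}(s)=-\sum_{v\ne(i,0)}c_{i,v}^r\,h_v^{(r)}(c_{i,v}s).
\]
Therefore the finite number $\mu_r=\max_i\max_{|s|\le s_0}|h_i^{(r)}(s)|$ satisfies $\mu_r\le C\gamma^{r-2}\mu_r$. It vanishes for large $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sources}]
Rescale the noises so that all filters have unit norm. If $b^j_k=c\,a^i_{k+l}$, then $b^j*\eta^j\approx a^i*(c\eta^j)$. So we may assume that each $b^j$ is either equal to some $a^i$ or inequivalent to all of them.

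Apply Lemma~\ref{lem:balanced} and combine the terms with equal filters. Condition (a) holds because the filters are non-zero. We obtain a balanced system as in Proposition~\ref{prop:poly}. Its function is $\psi_{\xi^i}-\psi_{\eta^j}$ for a filter that occurs on both sides, and $\psi_{\xi^i}$ or $-\psi_{\eta^j}$ for a filter that occurs on one side only. All these functions are polynomials near the origin. By (F2), a filter that occurs on one side only would carry a Gaussian noise, which is excluded. So the filters match in pairs, and both claims follow.
\end{proof}

\section{Proof of Theorem~\ref{thm:blocks}}\label{app:blocks}

Recall that $A$ and $B$ have full rank, and that we must describe when $A*\xi\approx B*\eta$. We may translate the noises, and we may replace $(A,\xi)$ by $(AM,M^{-1}\xi)$ for invertible $M$, and likewise for $(B,\eta)$.

\subsection{Sufficiency}\label{ss:suff}

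We may assume that $M=M'=I$ and that both noises are $\zeta$. Split the columns as $A=(A^0,\dots,A^p)$ and $B=(B^0,\dots,B^p)$. By~\eqref{eq:compare} and the independence of the blocks, $A^i$ and $B^i$ are admissible for $\zeta^i$. So $A*\zeta\approx\sum_iA^i*\zeta^i$ with independent summands, and likewise for $B$.

For $i\ge1$, \eqref{eq:blocks} says that $B^i$ is a translate of $A^i$, so the corresponding summands have the same law up to a constant. For $i=0$ they are Gaussian, and they have the same spectral density because $\hat B^0(\hat B^0)^*=\hat A^0(\hat A^0)^*$. Hence $A*\zeta\approx B*\zeta$.

\subsection{The non-smooth parts coincide}

From now on assume that $A*\xi\approx B*\eta$. Let $f,g$ be the characteristic functions of $\xi,\eta$, and put $\psi=\psi_\xi$, $\phi=\psi_\eta$. Write
\[
x_k=x_k(t)=L_k^At,\qquad y_k=y_k(t)=L_k^Bt,\qquad V_k=\ran(L_k^A)^*,\qquad W_k=\ran(L_k^B)^* .
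\]
Thus $V_k\subset H$ is spanned by the columns of $A_{\cdot-k}$.

If $z\in\ell^2(\Lambda;\R^m)$ and $\sum_kA_{n-k}z_k=0$ for all $n$, then $\hat A\hat z=0$ a.e., so $z=0$. This has three consequences: each $L_k^A$ is surjective; the subspaces $V_k$ are linearly independent; and $\{x(t):t\in H_0\}$ is dense in $\ell^2(\Lambda;\R^m)$. The same holds for $B$. By Lemma~\ref{lem:balanced}, $(A,\psi)$ and $(B,-\phi)$ form a balanced system with $Q=0$.

The subspaces $V_0\cap W_k$ of $V_0$ are linearly independent, so they are non-zero only for finitely many distinct indices $k_1,\dots,k_p$. By translation, the non-zero subspaces $V_k\cap W_0$ are those with $k=-k_i$, and they too are linearly independent. After changing bases we may write $A=(A^0,\dots,A^p)$ and $B=(B^0,\dots,B^p)$, where for $i\geq1$ the columns of $A^i=B^i_{\cdot-k_i}$ form a basis of $V_0\cap W_{k_i}$. With superscripts denoting blocks of coordinates,
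\begin{equation}\label{eq:delay}
y^i_{k+k_i}=x_k^i\qquad(i\ge1,\ k\in\Lambda).
\end{equation}
For $i\ge1$ let $\psi_i,\phi_i$ be the restrictions of $\psi,\phi$ to block $i$, the other coordinates being zero.

\begin{lemma}\label{lem:split}
The following functions are smooth near the origin:
\[
\psi(u)-\sum_{i\ge1}\psi_i(u^i),\qquad \phi(u)-\sum_{i\ge1}\phi_i(u^i),\qquad \psi_i-\phi_i\quad(i\ge1).
\]
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:smoothing}, with $\Nc_0$ consisting of the index of $L_0^A$. We are in the situation of Lemma~\ref{lem:eliminate} with $N_0=L_0^A$ and $g_0=\psi$. If $N_j=L^B_{k_i}$, the lemma allows every direction $u_j$ with $u_j^i=0$. For all the other $N_j$ it allows every direction.

Let $D$ be either a coordinate derivative from block $0$, or a product of two coordinate derivatives from different blocks. Let $D'$ be any product of $n$ coordinate derivatives. Each $N_j$, $1\le j\le n$, allows at least one factor of $D$. Any two of the $N_j$ together allow all the factors of $D'D$, of which there are more than $n$. By Hall's marriage theorem, we can assign to the $N_j$ distinct allowed factors. Hence $D'D\psi$ is smooth. Since $D'$ was arbitrary, $D\psi$ is smooth.

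On a small ball we have
\begin{align*}
\psi(u'+u'')-\psi(u'')&=\int_0^1(\partial_{u'}\psi)(\sigma u'+u'')\,d\sigma,\\
\psi(u'+u'')-\psi(u')-\psi(u'')&=\int_0^1\!\!\int_0^1(\partial_{u'}\partial_{u''}\psi)(\sigma u'+\tau u'')\,d\sigma\,d\tau .
\end{align*}
In the first line $u'$ lies in block $0$. In the second, $u'$ lies in a block $i\geq1$ and $u''$ in the later blocks. Both formulas hold for the continuous function $\psi$ by mollification, and their right sides are smooth in $(u',u'')$. Splitting off the blocks one at a time proves the first claim. The second follows by symmetry.

For the third claim, let $\Nc_0$ consist of the indices of $L_0^A$ and $L^B_{k_i}$. By the first two claims and~\eqref{eq:delay}, modulo a smooth function we may replace $\psi(x_0)-\phi(y_{k_i})$ by
\[
(\psi_i-\phi_i)(x_0^i)+\sum_{j\ge1,\,j\ne i}\Big(\psi_j\big(y^j_{k_j}\big)-\phi_j\big(x^j_{k_i-k_j}\big)\Big).
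\]
Apart from the first, every term of the resulting finite sum is a function of some $x_k$ with $k\ne0$, or of some $y_k$ with $k\ne k_i$. The corresponding spaces $V_k$ and $W_k$ meet $V_0\cap W_{k_i}$ only in $0$. Lemma~\ref{lem:eliminate}, with $N_0t=x_0^i$, shows that $\psi_i-\phi_i$ is smooth.
\end{proof}

\subsection{Comparing Hessians}

For $\lambda>0$ define
\[
P(u)=-\psi(u)+\sum_{i\ge1}\big(\psi_i(u^i)+\lambda|u^i|^2\big),\qquad
R(u)=-\phi(u)+\sum_{i\ge1}\big(\psi_i(u^i)+\lambda|u^i|^2\big).
\]
The same $\psi_i$ is used in both. By Lemma~\ref{lem:split}, $P$ and $R$ are smooth near the origin. Their Hessians $P''(0)$ and $R''(0)$ are real, since $P(-u)=\overline{P(u)}$ and likewise for $R$. On block $0$ these Hessians are the covariance matrices of $\xi^0$ and $\eta^0$, which are positive definite. We fix $\lambda$ so large that $P''(0)$ and $R''(0)$ are positive definite.

We claim that~\eqref{eq:balance} remains true, for small $t$ and $e$, with $P,R$ in place of $\psi,\phi$. By~\eqref{eq:delay}, the added terms on the two sides agree after reindexing. It is enough to check that they are absolutely summable for each $i$. The real part of $\psi-\sum\psi_i$ is smooth and even and vanishes at $0$, and each $-\operatorname{Re}\psi_i$ is non-negative. So for small $w$, Lemma~\ref{lem:second} and~\eqref{eq:compare} give
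\[
|\Delta^2_{w^i}\psi_i|\le-5\operatorname{Re}\psi_i(w^i)\le-5\operatorname{Re}\psi(w)+C|w|^2\le C'\Psi_\xi(w).
\]
This is summable over $w=x_k(e)$, which proves the claim.

Replace $e$ by $\tau e$, divide by $\tau^2$ and let $\tau\to0$. For small $t\in H$ and all $e\in H_0$ we get
\begin{equation}\label{eq:hess0}
\sum_kP''(x_k(t))[x_k(e),x_k(e)]=\sum_kR''(y_k(t))[y_k(e),y_k(e)].
\end{equation}
Take $t=0$ and use $P''(0)$ and $R''(0)$ as inner products. By density, $x(e)\mapsto y(e)$ extends to a surjective isometry
\[
U:\ell^2(\Lambda;\R^m)\to\ell^2(\Lambda;\R^{m'}).
\]
It commutes with translations and satisfies $(Uz)^i_{k+k_i}=z^i_k$ for $i\ge1$.

By completing squares we change the coordinate $u^0$, keeping $u^1,\dots,u^p$, so that $P''(0)$ becomes $|u^0|^2$ plus a quadratic form in $u^1,\dots,u^p$. This changes $A^0$ but not $A^1,\dots,A^p$, and we keep the functions $\psi_i$ already chosen. We do the same for $R''(0)$.

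Now $U$ maps the sequences with values in block $0$ onto the sequences with values in block $0$. It therefore also maps their orthogonal complements onto each other. Thus $(Uz)^0=Oz^0$, where $O$ is an orthogonal operator commuting with translations. We write $(Oz^0)_k=\sum_jO_{k-j}z^0_j$. The matrix $\hat O(\omega)$ is unitary a.e., so the two blocks with index $0$ have the same dimension $m_0$, and $m=m'$. Since $\hat x=\hat A^*\hat t$ and $\hat y=\hat B^*\hat t$, the relation $y=Ux$ is~\eqref{eq:blocks} in the present coordinates, with $\Theta=\hat O^*$.

We next observe that, for each $k$,
\begin{equation}\label{eq:onto}
t\mapsto\big(x_0^0(t),y_k^0(t)\big)\quad\text{maps }H_0\text{ onto }\R^{m_0}\times\R^{m_0}.
\end{equation}
Indeed, a linear relation between the two components reads $A^0\alpha=B^0_{\cdot-k}\beta$. This vector lies in $V_0\cap W_k$, hence in the span of the columns of $A^1,\dots,A^p$. So $\alpha=0$, and then $\beta=0$. It follows that $z^0\mapsto(z^0_0,(Oz^0)_k)$ is onto as well.

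By polarization and density, \eqref{eq:hess0} gives
\begin{equation}\label{eq:hess}
\sum_kP''(x_k)[z_k,w_k]=\sum_kR''(y_k)[(Uz)_k,(Uw)_k]
\end{equation}
for small $t$ and all $z,w\in\ell^2(\Lambda;\R^m)$. Let $P''_{ij}$ and $R''_{ij}$ be the blocks of the Hessians, and let $\alpha\delta_k$ be the sequence equal to $\alpha$ at $k$ and zero elsewhere. We make four choices in~\eqref{eq:hess}. The conclusions hold near the origin.

\begin{itemize}
\item[1.] Take $z=\alpha\delta_0$ and $w=\beta\delta_0$, with $\alpha,\beta$ in different blocks $i,j\ge1$. The right side vanishes because $k_i\ne k_j$. So $P''_{ij}=0$, and by symmetry $R''_{ij}=0$.

\item[2.] Take $z=\alpha\delta_0$ in block $i\ge1$, and any $w$ with values in block $0$. Then
\[
P''_{i0}(x_0)[\alpha,w_0]=R''_{i0}(y_{k_i})[\alpha,(Ow)_{k_i}].
\]
The vectors $w_0$ and $(Ow)_{k_i}$ can be chosen independently, so $P''_{i0}=R''_{i0}=0$. Thus both Hessians are block diagonal, and each diagonal block depends only on its own variables.

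\item[3.] Take $z=\alpha\delta_0$ and $w=\beta\delta_0$ in the same block $i\ge1$. By~\eqref{eq:delay}, $P''_{ii}=R''_{ii}$.

\item[4.] Take $z=\alpha\delta_0$ and $w=O^{-1}(\beta\delta_k)$ in block $0$. Then
\[
P''_{00}(x_0^0)[\alpha,O_k^{\top}\beta]=R''_{00}(y_k^0)[O_k\alpha,\beta].
\]
By~\eqref{eq:onto} we may vary $x_0^0$ while keeping $y_k^0=0$, so the left side is constant. Since $\sum_kO_k^{\top}O_k=I$, finitely many of the vectors $O_k^{\top}\beta$ span $\R^{m_0}$. Hence $P''_{00}=P''_{00}(0)=I$, and by symmetry $R''_{00}=I$.
\end{itemize}

It follows that $\psi-\phi=R-P$ is linear near the origin. It also follows that $\psi(u)+\frac12|u^0|^2$ is the sum of a linear function of $u^0$ and of functions of the separate blocks $u^1,\dots,u^p$. The linear functions are purely imaginary, by Hermitian symmetry, and we remove them by translating $\xi$ and $\eta$. Then
\begin{equation}\label{eq:local}
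f=g=f_*\ \text{ near the origin},\qquad\text{where }f_*(u)=e^{-|u^0|^2/2}\prod_{i\ge1}f_i(u^i)
\end{equation}
and $f_i$ is the characteristic function of the block $\xi^i$.

\subsection{From local to global}

Let $\zeta$ have characteristic function $f_*$. It remains to prove that $f=g=f_*$ everywhere. By~\eqref{eq:compare} and~\eqref{eq:local}, $A$ and $B$ are admissible for $\zeta$. By Section~\ref{ss:suff}, $A*\zeta\approx B*\zeta$.

By (F2), $\xi^0$ and $\eta^0$ are Gaussian, so $f$ and $g$ are entire in $u^0$. Hence there is $\delta'>0$ such that $f=g=f_*\ne0$ on the slab
\[
\Omega=\{u:\ |u^i|<\delta'\text{ for all }i\ge1\}.
\]

\begin{lemma}\label{lem:transfer}
Let $z\in\ell^2(\Lambda;\R^m)$, with $z^i$ finitely supported for $i\ge1$, and let $l\in\Lambda$. Suppose that $z_k\in\Omega$ for all $k\ne l$, and that $g(s(Uz)_k)=f_*(s(Uz)_k)$ for all $k$ and all $|s|\le1$. Then $f(z_l)=f_*(z_l)$. The same holds with $(f,z)$ and $(g,Uz)$ exchanged.
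\end{lemma}

\begin{proof}
Choose a finite set $\mathcal K\subset\Lambda$ containing $l$ and the supports of $z^i$ and $(Uz)^i$ for $i\ge1$. A vector can be approximated from a dense subspace while finitely many continuous linear functionals are matched exactly. So there is $t\in H_0$ with $x_k=z_k$ and $y_k=(Uz)_k$ for $k\in\mathcal K$, and with $x_k,y_k\in\Omega$ for $k\notin\mathcal K$. The hypotheses then hold for $(x,y)$ in place of $(z,Uz)$.

For real random variables write $Y\sim Y'$ if their characteristic functions agree on $[-1,1]$ up to a factor $e^{\ii cs}$. If two series of independent variables converge after centering, and the characteristic functions of their terms agree on $[-1,1]$, then their sums are related by $\sim$. Indeed, the centerings $c_N,c_N'$ are such that $e^{\ii(c_N-c_N')s}$ converges for all $s$ near $0$, so $c_N-c_N'$ converges. Therefore
\[
\langle t,A*\xi\rangle\sim\langle t,B*\eta\rangle\sim\langle t,B*\zeta\rangle\sim\langle t,A*\zeta\rangle .
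\]
In the first and last of these sums, the parts with $k\ne l$ are also related by $\sim$. Their characteristic functions have no zero on $[-1,1]$, by~\eqref{eq:compare} and because $sx_k\in\Omega$. Cancelling them, we get $f(sx_l)=e^{\ii cs}f_*(sx_l)$ for $|s|\le1$. Small values of $s$ show that $c=0$, and $s=1$ gives the claim. The proof of the exchanged statement is the same.
\end{proof}

We apply the lemma three times.

First fix $i\ge1$, a vector $\alpha$ in block $i$ and a vector $\beta$ in block $0$. Take $z^i=\alpha\delta_0$, and $z^j=0$ for the other $j\ge1$. By~\eqref{eq:onto}, choose $z^0$ with $z_0^0=0$ and $(Oz^0)_{k_i}=\beta$. Then $z_0$ lies in block $i$, where $f=f_*$ by definition, and all other $z_k$ lie in $\Omega$. Also $(Uz)_k\in\Omega$ for $k\ne k_i$. The exchanged statement gives $g(\alpha+\beta)=f_*(\alpha+\beta)$. So $g=f_*$ on the sum of block $0$ and any one other block.

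Next take $z=u\delta_0$ with $u\in\R^m$ arbitrary. Since the $k_i$ are distinct, each $(Uz)_k$ lies in the sum of block $0$ and at most one other block. The lemma gives $f(u)=f_*(u)$.

Finally take $Uz=u\delta_0$. The exchanged statement gives $g(u)=f_*(u)$.

Thus $\xi$ and $\eta$ both have the law of $\zeta$. Undoing the translations and the changes of basis completes the proof of Theorem~\ref{thm:blocks}. \qed

\section{Scalar processes and reversibility}\label{app:scalar}

\subsection{Proof of Theorem~\ref{thm:scalar}}

If $\eta$ were Gaussian, Theorem~\ref{thm:sources} with $p=1$, $q=0$ and $Z'=b*\eta$ would give $1=0$. So $\eta$ is non-Gaussian, and the same theorem with $p=q=1$ gives $b_k=c\,a_{k+l}$. The pair $(c,l)$ is unique, because distinct translates of $a$ are not proportional.

If $\hat a\ne0$ a.e., then both filters have full rank and Theorem~\ref{thm:blocks} applies with $m=1$. Since $\xi$ is non-Gaussian, $\zeta^0$ has dimension zero. Then~\eqref{eq:blocks} gives $c=M/M'$. So $\xi$ and $c\eta$ both have the law of $M\zeta$, up to translations. \qed

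\subsection{Proof of Theorem~\ref{thm:rev}}

Put $\check X_n=X_{-n}$ and $\check a_k=a_{-k}$, so that $\check X\approx\check a*\xi$. All the variables $X_n$ and $\check X_n$ have the same law, and no law is invariant under a non-zero translation. Hence $X$ is reversible if and only if $\check a*\xi\approx a*\xi$.

Each of i), ii) and iii) implies this relation. Conversely, assume the relation and let $\xi$ be non-Gaussian. Theorem~\ref{thm:scalar} gives $a_{-k}=c\,a_{k+l}$, and comparing norms gives $c=\pm1$. If $c=1$ we have ii). If $c=-1$, then $X\approx\check X\approx-X$ and we have iii).

For the last statement, note that $-X\approx a*(-\xi)$. If $\xi$ is symmetric about a point, then $-X\approx X$. The converse is trivial for Gaussian $\xi$. Otherwise it is the second part of Theorem~\ref{thm:scalar}, with $b=a$ and $\eta=-\xi$. \qed

\subsection{An example of a hidden third cumulant}

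We prove Proposition~\ref{prop:example}. For real $\epsilon$ with $|\epsilon|\le1/24$, let
\[
q_\epsilon(x)=\frac1{2\pi}\int_\R e^{-\ii sx}\,e^{-s^2/2+\ii\epsilon s^3}\,ds .
\]
This function is real and has integral $1$. On the strip $|\operatorname{Im}s|\le2$ we have $|e^{-s^2/2+\ii\epsilon s^3}|\le Ce^{-(\operatorname{Re}s)^2/4}$. Moving the contour to $\operatorname{Im}s=\pm2$ and using dominated convergence, we find
\[
|q_\epsilon(x)-q_0(x)|\le\kappa(\epsilon)\,e^{-2|x|},\qquad\text{with }\kappa(\epsilon)\to0\text{ as }\epsilon\to0 .
\]
Let $\ell(x)=\frac12e^{-|x|}$. Then $e^{-|y|}\ell(x)\le\ell(x-y)\le e^{|y|}\ell(x)$, and so
\[
(q_\epsilon\star\ell)(x)\ge\Big(\int_\R q_0(y)e^{-|y|}\,dy-2\kappa(\epsilon)\Big)\ell(x),\qquad |(q_\epsilon\star\ell)(x)|\le C\ell(x).
\]
For small $\epsilon$, therefore, $q_\epsilon\star\ell$ is an exponentially decaying probability density. Its characteristic function is
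\[
f_\epsilon(s)=\frac{e^{-s^2/2+\ii\epsilon s^3}}{1+s^2}.
\]
Let $\xi$ correspond to a small $\epsilon\ne0$, and $\eta$ to $\epsilon=0$. Then $\eta$ is symmetric, and the third cumulant of $\xi$ is $-6\epsilon$.

Choose $\hat a\ne0$ smooth, odd and purely imaginary, with support in $\{\omega:\ ||\omega|-\pi/2|<\pi/6\}$. Then $a$ is real, odd and rapidly decreasing. A sum of three frequencies from the support is at distance less than $\pi/2$ from an odd multiple of $\pi/2$, so it never lies in $2\pi\Z$. Consequently, for every $t\in H_0$, the sequence $x_k=L^a_kt$ satisfies $\sum_kx_k^3=0$. It follows that
\[
\prod_kf_\epsilon(x_k)=\prod_kf_0(x_k),
\]
that is, $a*\xi\approx a*\eta$. The process $a*\eta$ is reversible by case iii) of Theorem~\ref{thm:rev}, and hence so is $a*\xi$. \qed

\end{document}
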